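# The Reach of Revenue Guarantee Equivalence: Dominant-Strategy Auctions under Order-Statistic Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller of one good faces bidders with i.i.d. private values in $[0,1]$ and has information about $r$ of their expected order statistics. We compare the best revenue guarantee of a dominant-strategy mechanism with the worst-case optimal Bayesian revenue. The two are known to coincide when the seller knows one expected order statistic, or the top two. We show that they differ, on an open set of data, whenever she knows at least two expected order statistics other than the highest. The equivalence survives in approximate form. Under any closed convex restriction on $r$ expected order statistics, a second-price auction with a random reserve attains the Bayesian benchmark up to a factor $(1+o(1))\ln r$, whatever the number of bidders. In the worst case over such restrictions, no dominant-strategy mechanism achieves an asymptotically smaller factor. (JEL C72, D44, D82.)

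## 1 Introduction

A seller who knows the distribution of independent private values loses nothing by insisting on dominant strategies (Myerson, 1981). Bachrach, Chen, Talgam-Cohen, Yang, and Zhang (2026), henceforth BCTYZ, ask whether this remains true when she knows only a few summary statistics. They compare two benchmarks. The *maxmin DIC revenue* is the best worst-case revenue of a dominant-strategy incentive compatible mechanism. The *minmax BIC revenue* is the lowest optimal Bayesian revenue among the distributions consistent with her information. With i.i.d. values, BCTYZ prove that the benchmarks are equal if she knows a single expected order statistic, or the two highest. They call this *robust DIC–BIC equivalence*.

Their proofs construct a saddle point for each environment, because i.i.d. distributions do not form a convex set. This leaves open whether the equivalence reflects a general principle, and how much revenue is at stake if it does not. We address both questions for arbitrary sets of order statistics.

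Our first result is that exact equivalence is exceptional. It fails on an open set of data whenever the seller knows at least two expected order statistics other than the highest (Theorem 1). One such case is knowledge of the second- and third-highest values, which an ascending auction reveals. Another is knowledge of all $n\ge3$ expected order statistics. Among the $2^n-1$ sets of ranks, only the pairs $\{1,k\}$ with $k\geq 3$ are covered by neither BCTYZ nor Theorem 1.

The failure arises in thin markets, where the seller rarely meets more than one interested bidder. There the expected $k$th-highest value is nearly proportional to the integral of the $k$th power of the survival function. For $k\ge2$ this is strictly convex, so Nature gains by randomizing between a heavy tail and no tail. Each distribution matches the data, but a dominant-strategy mechanism effectively faces their average, which yields less revenue than any distribution that matches the data.

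Our second result is an approximate minimax theorem (Theorem 2). Suppose the seller knows that a vector of $r$ expected order statistics lies in a closed convex set. This covers exact values, confidence regions, and weighted averages such as the mean. Then a second-price auction with a random reserve (SPA-RR) guarantees the minmax BIC revenue up to a factor $\ln r+O(\ln\ln r)$. The factor depends on neither the number of bidders nor the data. It is an absolute constant if the information consists only of lower bounds. The method also applies to every set of distributions whose quantile functions form a convex set. There the factor is $(1+o(1))\ln\ln(1/R)$ as the minmax BIC revenue $R$ tends to zero.

The proof uses the fact that order statistics are linear in the quantile function. Duality yields one weighting of quantiles that certifies the Bayesian benchmark for all feasible distributions. This weighting is not a mechanism, since a seller must name prices and does not know which price corresponds to which quantile. We convert it into a reserve distribution at a cost equal, to first order, to the entropy of the weighting across scales. With $r$ order statistics, that entropy is at most $\ln r+O(1)$, apart from one component that can be priced separately.

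Our third result is that both logarithmic factors are tight, including their leading constants, against all dominant-strategy mechanisms (Theorem 3). Table 1 collects the results.

| Seller's information | Minmax BIC revenue divided by maxmin DIC revenue |
|---|---|
| One expected order statistic, or the top two | $1$ (BCTYZ) |
| At least two expected order statistics other than the highest | Above $1$ on an open set of data |
| A closed, convex, upward-closed restriction on expected order statistics | At most an absolute constant |
| A closed convex restriction on $r$ expected order statistics | $(1+o(1))\ln r$ in the worst case |
| A convex set of quantile functions | $(1+o(1))\ln\ln(1/R)$ in the worst case |

*Table 1: The cost of dominant strategies with i.i.d. values in $[0,1]$.*

Two questions remain open. We do not settle the pairs $\{1,k\}$. Also, the sets in Theorem 3 are polytopes rather than points, so we do not know whether the ratio can grow with $r$ when each statistic is known exactly.

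Section 2 sets up the model. Section 3 treats exact knowledge of several order statistics, Section 4 proves the revenue guarantees, and Section 5 shows that they are tight. Appendix A contains two deferred proofs. We close this section with the related literature.

Besides BCTYZ, several papers solve particular robust auction problems with independent bidders. Bachrach and Talgam-Cohen (2022) find a saddle point for two bidders with a known mean, and Suzdaltsev (2020) studies deterministic reserves under moment constraints. Anunrojwong, Balseiro, and Besbes (2023) minimize regret given support information. Tang and Wang (2026) let the seller know the entire distribution of one order statistic. We instead bound the gap between the two benchmarks over a class of environments, including ones with no saddle point.

Our proofs borrow several tools. The quantile view of revenue is due to Bulow and Roberts (1989), and we use the ex ante relaxation of Chawla, Hartline, Malec, and Sivan (2010) and Alaei (2014). Log-uniform prices are familiar from robust monopoly pricing (Bergemann and Schlag, 2008; Carrasco et al., 2018). The zero-counting arguments are standard for Chebyshev systems (Karlin and Studden, 1966).

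## 2 Model

### 2.1 Auction Environment

One good is offered to $n\ge2$ bidders, whose private values are drawn independently from a Borel distribution $F$ on $[0,1]$. The $k$th-highest value is $v_{(k)}$, and $m_k(F):=\mathbb E_F[v_{(k)}]$.

Let $\xi_F$ be the distribution of $\Pr_F(v>x)$ when $x$ is uniform on $[0,1]$. Every probability measure on $[0,1]$ equals $\xi_F$ for exactly one $F$. The *quantile function*
$$v_F(q):=\xi_F([q,1]),\qquad q\in(0,1],$$
is the highest price that a bidder accepts with probability at least $q$. It is nonincreasing and left-continuous.

Let $B_k(q):=\Pr(\mathrm{Binomial}(n,q)\ge k)$. Then
$$m_k(F)=\int B_k\,d\xi_F=\int_0^1v_F(q)B_k'(q)\,dq,\qquad B_k'(q)=k\binom nk q^{k-1}(1-q)^{n-k}.\tag{1}$$
We write $A(q):=B_1(q)=1-(1-q)^n$. This function is concave and satisfies
$$A(q)\ge \frac{nq}{1+nq}.\tag{2}$$

### 2.2 Information

Fix a set of ranks $K\subseteq\{1,\dots,n\}$ with $r:=|K|\geq 1$, and let $m(F):=(m_k(F))_{k\in K}$. For $C\subseteq\mathbb R^K$, the feasible distributions are
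$$\mathcal F_K(C):=\{F: m(F)\in C\}.$$
Exact knowledge corresponds to a singleton $C$. The set $C$ is *upward closed* if $C+\mathbb R_+^K=C$.

A set $\mathcal F$ of distributions is *quantile-convex* if $\{v_F:F\in\mathcal F\}$ is convex. By (1), $\mathcal F_K(C)$ is quantile-convex whenever $C$ is convex. Other examples are Wasserstein balls, confidence bands for quantiles, and a known mean with an upper bound on the variance.

### 2.3 Robust DIC–BIC Equivalence

We use the definitions of BCTYZ. A *dominant-strategy mechanism* is a possibly randomized direct mechanism in which truthful reporting is dominant and ex post individually rational. Let $\mathcal D$ be the set of these mechanisms. Let $\mathrm{OPT}(F)$ be the supremum of expected revenue over Bayesian incentive compatible, interim individually rational mechanisms under $F$. The maxmin DIC and minmax BIC revenues of a nonempty set $\mathcal F$ are
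$$\underline R(\mathcal F):=\sup_{M\in\mathcal D}\inf_{F\in\mathcal F}\mathrm{Rev}(M,F),\qquad \overline R(\mathcal F):=\inf_{F\in\mathcal F}\mathrm{OPT}(F).$$
Always $\underline R\le\overline R$. Robust DIC–BIC equivalence means that they are equal.

An SPA-RR draws a reserve $x$ independently of the bids and runs a second-price auction with that reserve. It belongs to $\mathcal D$ and collects at least $x$ whenever $v_{(1)}\ge x$. Taking $x=v_F(q)$ gives
$$\mathrm{OPT}(F)\ge A(q)\,v_F(q)\qquad\text{for all }q\in(0,1].\tag{3}$$

### 2.4 Discussion of the Benchmarks

If $F$ is common knowledge among the bidders, $\overline R$ is more than an upper bound. By a familiar cross-reporting argument, the seller can ask each bidder to name $F$, run an optimal auction for it if the reports agree, and withhold the good otherwise. Truthful reporting is an equilibrium of this mechanism. The ratio $\overline R/\underline R$ therefore measures what she gives up by requiring dominant strategies instead of relying on that equilibrium.

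## 3 Knowing Several Expected Order Statistics

### 3.1 Statement of the Result

**Theorem 1.** *Let $n\ge3$, and let $K$ contain at least two ranks other than $1$. There is a nonempty open set of vectors $m\in\mathbb R^K$ for which $\mathcal F_K(\{m\})$ is nonempty and*
$$\underline R(\mathcal F_K(\{m\}))<\overline R(\mathcal F_K(\{m\})).$$

We first bound dominant-strategy revenue in thin markets. We then construct two distributions with the same statistics that no such mechanism can serve well simultaneously.

### 3.2 Dominant-Strategy Revenue in Thin Markets

**Lemma 1.** *Suppose that each of $F_1,\dots,F_N$ assigns probability at most $s$ to positive values, and let $\bar F:=\frac1N\sum_lF_l$. For every $M\in\mathcal D$,*
$$\min_l\mathrm{Rev}(M,F_l)\le n\sup_x x\Pr\nolimits_{\bar F}(v\ge x)+n^2s\,\mathbb E_{\bar F}[v].$$

*Proof.* Draw $l$ uniformly and then draw the values independently from $F_l$. Fix bidder $i$. Her payment never exceeds her value. Hence the event $v_{-i}\neq0$ contributes at most $(n-1)s\,\mathbb E_{\bar F}[v]$ to her expected payment.

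On the event $v_{-i}=0$, she faces a fixed incentive compatible and individually rational single-buyer mechanism. The subprobability distribution of $v_i$ on this event is at most $\bar F$ as a measure. A single-buyer mechanism collects no more than a mixture of posted prices does. So this event contributes at most $\sup_xx\Pr_{\bar F}(v\ge x)$. Summing over bidders bounds the average revenue, and hence the minimum. ∎

### 3.3 The Failure of Equivalence

*Proof of Theorem 1.* Let $j<k$ be the two smallest elements of $K\setminus\{1\}$. The first three steps use rescaled units.

A *demand curve* is a bounded nonincreasing function $P:[0,\infty)\to[0,\infty)$ with bounded support. It corresponds to the finite measure $\zeta$ on $(0,\infty)$ for which $\zeta([q,\infty))$ is the length of $\{x:P(x)\ge q\}$. Define
$$M_l(P):=\int P^l\,dx=\int q^l\,d\zeta,\qquad \Pi(P_1,P_2):=\sup_x\ x\,\frac{P_1(x)+P_2(x)}2,$$
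and, for $y\in\mathbb R^K$,
$$J(y):=\frac{y_j/j-y_k/k}{1/(j-1)-1/(k-1)}.$$
In Step 4, $\Pi$ will bound the maxmin DIC revenue from above and $J$ will bound the minmax BIC revenue from below.

**Step 1: Match ranks $j$ and $k$.**

The equal-revenue curve $P^*(x):=\min\{1,1/x\}$ has moments $M_l^*=l/(l-1)$ for $l\ge2$. At these moments $J=1$. We construct two demand curves with the same $j$th and $k$th moments as $P^*$ but with $\Pi<1$.

Fix $0<\theta<1<c<2<T$ such that
$$j(c-1)-c^jT^{1-j}>\theta^{1-j}.\tag{4}$$
This is possible because the two sides tend to $j$ and $1$ as $c\to2$, $T\to\infty$, and $\theta\to1$. For large $X$, let
$$Q_1(x):=P^*(x)\mathbf 1\{x<\theta X\},\qquad Q_2(x):=\begin{cases}P^*(x),&x<X,\\ \min\{1/X,c/x\},&X\le x<TX,\\0,&x\ge TX.\end{cases}$$
For $l\ge2$, integration gives
$$M_l(Q_1)=M_l^*-\frac{\theta^{1-l}}{l-1}X^{1-l},\qquad M_l(Q_2)=M_l^*+\frac{l(c-1)-c^lT^{1-l}}{l-1}X^{1-l}.$$
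Put $e_{il}:=\ln(M_l(Q_i)/M_l^*)$, so that $e_{il}=O(X^{1-l})$. By (4), $e_{1j}+e_{2j}=(d+o(1))X^{1-j}$ for some $d>0$.

Let $P_i(x):=\alpha_iQ_i(x/\gamma_i)$, where $\alpha_i$ and $\gamma_i$ solve $l\ln\alpha_i+\ln\gamma_i=-e_{il}$ for $l=j,k$. Then $M_l(P_i)=M_l^*$ for $l=j,k$. Moreover, $\alpha_i,\gamma_i\to1$ as $X\to\infty$, and
$$\ln(\alpha_i\gamma_i)=\frac{-(k-1)e_{ij}+(j-1)e_{ik}}{k-j}.$$
For large $X$, it follows that
$$\alpha_1\gamma_1+\alpha_2\gamma_2<2,\qquad c\,\alpha_2\gamma_2<2,\qquad \theta\gamma_1<\gamma_2 .$$
If $x<\gamma_2X$, then $xP_i(x)\le\alpha_i\gamma_i$ for both $i$. If $x\ge\gamma_2X$, then $P_1(x)=0$ and $xP_2(x)\le c\,\alpha_2\gamma_2$. Hence $\Pi(P_1,P_2)=1-4\eta$ for some $\eta>0$.

**Step 2: Match the ranks above $k$.**

Let $\zeta_1,\zeta_2$ be the measures of $P_1,P_2$. We keep these names as we modify them. We will twice use the following observation.

> (∗) If mass at most $u$ is added to each $\zeta_i$, and all supports lie in $(0,\bar q]$, then $\Pi$ rises by at most $u\bar q$. Removing mass does not raise $\Pi$.

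Indeed, the new curve is at most $\bar q$ everywhere, and at most $P_i(x-u)$ at $x>u$.

Let $\Delta_l:=M_l(P_1)-M_l(P_2)$ for $l\in K$ with $l>k$, and let $\Delta_l:=0$ for the other $l\in K$. The matrix $(h^l)_{l\in K,\,1\le h\le r}$ is nonsingular by Descartes' rule of signs. For large $Z$, the system
$$\sum_{h=1}^ru_h(hZ)^l=\Delta_l\qquad(l\in K)$$
therefore has a solution with $u_h=O(Z^{-k-1})$.

At each point $hZ$, add mass $\max\{-u_h,0\}+Z^{-k-1}$ to $\zeta_1$ and mass $\max\{u_h,0\}+Z^{-k-1}$ to $\zeta_2$. The two curves now have equal moments for every $l\in K\setminus\{1\}$. The moments $M_j$ and $M_k$ have changed by $O(1/Z)$. By (∗), $\Pi$ has risen by $O(Z^{-k})$.

Let $y_l^*:=\max_iM_l(P_i)$ for $l\in K$. Fix $Z$ large enough that both supports lie in $(0,rZ]$, that $\Pi<1-3\eta$, and that $J(y^*)>1-\eta$.

The new atoms also let us correct small errors later. Define
$$b_l^\sigma(q):=\frac{B_l(\sigma q)}{\binom nl\sigma^l}.$$
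As $\sigma\to0$, this converges to $q^l$ uniformly on $[0,rZ]$. So the matrix $(b^\sigma_l(hZ))$ has a bounded inverse for small $\sigma$. We can thus fix $\delta>0$ with two properties:

- For all small $\sigma$, any change of at most $3\delta$ in each integral $\int b_l^\sigma d\zeta_i$, $l\in K$, can be produced by adjusting the $r$ atoms. Their masses stay positive, and the total adjustment is less than $\min\{1,\eta/(2rZ)\}$.
- $J(y)>1-\eta$ whenever $\|y-y^*\|_\infty<\delta$.

**Step 3: Match rank 1.**

Skip this step if $1\notin K$ or if the first moments already agree. Otherwise, let $\Delta>0$ be their difference. Let $P$ be the curve with the smaller first moment, and let $W_0$ be the total mass of its measure. Add to that measure the density $\varepsilon/q^2$ on $[q_1e^{-\Delta/\varepsilon},q_1]$, where $q_1<1$.

This raises $M_1$ by exactly $\Delta$ and every higher moment by at most $\varepsilon q_1$. The new curve is at most $\max\{P(x),q_1\}$ everywhere, and at most $\varepsilon/(x-W_0)$ for $x>W_0$. Treating $x\le2W_0$ and $x>2W_0$ separately shows that $\Pi$ rises by at most $\max\{W_0q_1,\varepsilon\}$. Choose $\varepsilon$ and $q_1$ so that this is less than $\eta/2$ and $\varepsilon q_1<\delta$.

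**Step 4: Embed the curves in a thin market.**

For small $\sigma$, every $\int b_l^\sigma d\zeta_i$ with $l\in K$ is within $2\delta$ of $y_l^*$. Take any $y$ with $\|y-y^*\|_\infty<\delta$, and adjust the atoms so that $\int b_l^\sigma d\zeta_i=y_l$ for both $i$ and all $l\in K$. By (∗), $\Pi<1-2\eta$ after this adjustment.

Fix $W$, independent of $\sigma$ and $y$, larger than both total masses. Let $F_i$ have survival function $\sigma P_i(Wx)$, taken right-continuous. By (1), both $F_1$ and $F_2$ belong to $\mathcal F_K(\{m\})$, where
$$m_l:=\binom nl\sigma^l\,\frac{y_l}{W}.$$
Lemma 1 with $s=\sigma rZ$ gives, uniformly in $y$,
$$\underline R(\mathcal F_K(\{m\}))\le\frac{n\sigma}W\bigl(1-2\eta+O(\sigma)\bigr).\tag{5}$$

Now let $F$ be any member of $\mathcal F_K(\{m\})$, and put $u(q):=Wv_F(\sigma q)$. On $[0,1/\sigma]$,
$$\frac{d}{dq}\left(\frac{b_j^\sigma}j-\frac{b_k^\sigma}k\right)=(1-\sigma q)^{n-k}\left[q^{j-1}(1-\sigma q)^{k-j}-q^{k-1}\right]\le\left(q^{j-1}-q^{k-1}\right)^+.$$
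Hence, by (1),
$$\frac{y_j}j-\frac{y_k}k\le\int_0^1u(q)\left(q^{j-1}-q^{k-1}\right)dq\le\left(\frac1{j-1}-\frac1{k-1}\right)\sup_{q\le1}qu(q).$$
So $\sup_{q\le1}qu(q)\ge J(y)>1-\eta$. By (2) and (3),
$$\overline R(\mathcal F_K(\{m\}))\ge\frac{n\sigma}W\cdot\frac{1-\eta}{1+n\sigma}.\tag{6}$$
Fix $\sigma$ small enough that the bound in (6) exceeds the bound in (5). As $y$ varies, $m$ ranges over an open set. ∎

## 4 Convex Information

### 4.1 Statement of the Result

**Theorem 2.** *There is an absolute constant $c$ with the following property. Let $n\ge2$, and let $\mathcal F$ be nonempty with $R:=\overline R(\mathcal F)>0$. In each of the following cases, some SPA-RR earns at least $R/\Gamma$ under every $F\in\mathcal F$.*

*(i) $\mathcal F=\mathcal F_K(C)$ with $C$ closed and convex, and $\Gamma=\ln L+c\ln\ln L$ with $L=\max\{16,r\}$.*

*(ii) $\mathcal F=\mathcal F_K(C)$ with $C$ closed, convex, and upward closed, and $\Gamma=c$.*

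*(iii) $\mathcal F$ is quantile-convex, and $\Gamma=\ln L+c\ln\ln L$ with $L=\max\{16,\ln(1/R)\}$.*

Lemma 2 expresses the Bayesian benchmark as one linear inequality in the quantile function. Lemmas 3 and 4 turn such inequalities into reserve prices.

### 4.2 A Certificate for the Bayesian Benchmark

Call a measure $\nu$ on $(0,1]$ *admissible* if
$$\nu((0,1])\le1\qquad\text{and}\qquad\int\frac{d\nu(q)}q\le n.$$
It is a *certificate for $\tau$* if, in addition, $\int v_F\,d\nu\ge\tau$ for every $F\in\mathcal F$.

**Lemma 2.** *Let $0<\tau<\overline R(\mathcal F)$.*

*(a) If $\mathcal F$ is quantile-convex, there is a certificate for $\tau$.*

*(b) If $\mathcal F=\mathcal F_K(C)$ with $C$ closed and convex, there is a certificate for $\tau$ of the form $\nu=d\hat g$, where*
$$g=w_0+\sum_{k\in K}w_kB_k,\qquad w_0<0,\qquad \hat g(q):=\max\Bigl\{0,\max_{s\le q}g(s)\Bigr\}.$$
*If $C$ is upward closed, we may take $w_k\ge0$ for all $k\in K$.*

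*Proof.* See Appendix A.1. ∎

### 4.3 From Certificates to Reserve Prices

For a finite measure $\mu$ on prices, let $|\mu|$ be its mass and put
$$\mathrm{Post}(\mu,F):=\int x\Pr\nolimits_F(v_{(1)}\ge x)\,d\mu(x).$$
The SPA-RR with reserve distribution $\mu/|\mu|$ earns at least $\mathrm{Post}(\mu,F)/|\mu|$. Reserves above $1$ may be lowered to $1$ without loss. Our aim is to make $\mathrm{Post}$ close to $\tau$ with as little mass as possible.

Divide the quantiles into *cells*. With $a_j:=2^{-j}/n$, let $I_0:=(a_0,1]$ and $I_j:=(a_j,2a_j]$ for $j\ge1$. By concavity and (2), $A(q)\le2A(a_j)$ on $I_j$. For an admissible $\nu$, define the *cell weights*
$$\omega_j:=\int_{I_j}\frac{d\nu(q)}{nq},$$
which sum to at most $1$.

**Lemma 3 (Entropy bound).** *Let $\nu$ be admissible, $\tau>0$, and $\varepsilon\in(0,1)$. Let $\pi_j\ge0$ satisfy $\sum_j\pi_j\le1$, with $\pi_j>0$ whenever $\omega_j>0$. There is a price measure $\mu$ such that*
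$$|\mu|\le\sum_j\omega_j\ln\frac1{\pi_j}+2\ln\frac1\varepsilon+7$$
*and, for every $F$,*
$$\mathrm{Post}(\mu,F)\ge\min\Bigl\{\tau,\int v_F\,d\nu\Bigr\}-2\varepsilon\tau.$$

*Proof.* Put $\pi_j':=\pi_j/2+2^{-j-2}$, so that $\sum_j\pi_j'\le1$, and put $t_j:=\tau/\pi_j'$. Let $d\lambda:=d\nu/A$. By (2), $\lambda(I_j)\le\omega_j+\nu(I_j)$, so $\lambda$ has mass at most $2$.

The measure $\mu$ has two parts.

- For each $j$, place mass $2\pi_j'$ on the price $t_j/(2A(a_j))$.
- For each $j$ and $q\in I_j$, spread the measure $dy/y$ over the prices $y/A(q)$ with $y\in[\varepsilon\tau,t_j]$. Integrate over $q$ with respect to $\lambda$.

Suppose that $A(q)v_F(q)\ge t_j$ for some $j$ and some $q\in I_j$. Then $v_F(a_j)\ge t_j/(2A(a_j))$, so the $j$th atom sells with probability at least $A(a_j)$. That atom alone contributes at least $\pi_j't_j=\tau$.

Otherwise, $A(q)v_F(q)<t_j$ on every cell $I_j$. The price $y/A(q)$ earns at least $y$ whenever $y\le A(q)v_F(q)$. The second part therefore contributes at least
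$$\int\bigl(A(q)v_F(q)-\varepsilon\tau\bigr)^+d\lambda(q)\ge\int v_F\,d\nu-2\varepsilon\tau.$$

It remains to bound the mass. We have
$$|\mu|\le2+\sum_j\lambda(I_j)\ln\frac1{\varepsilon\pi_j'}\le2+2\ln\frac1\varepsilon+\sum_j\omega_j\ln\frac2{\pi_j}+\ln2\sum_j(j+2)\,\nu(I_j).$$
For $j\ge1$, $\nu(I_j)\le2^{1-j}\omega_j$ and $(j+2)2^{1-j}\le3$. So the last sum is at most $5$. Since $2+6\ln2<7$, the claim follows. ∎

Lemma 3 is wasteful when $\nu$ has a nearly constant density across many cells. This can happen when the seller has information about the expected highest value. In that case one range of prices serves all these cells at once.

**Lemma 4.** *Let $0<4a\le b\le1/n$. Let $\nu$ be an admissible measure on $(a,b]$ whose density lies between $\beta/9$ and $\beta$ for some $\beta>0$. For $\tau>0$ and $\varepsilon\in(0,1)$, there is a price measure $\mu$ such that $|\mu|\le14\ln(1/\varepsilon)+56$ and, for every $F$,*
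$$\mathrm{Post}(\mu,F)\ge\min\Bigl\{\tau,\int v_F\,d\nu\Bigr\}-\varepsilon\tau.$$

*Proof.* See Appendix A.2. ∎

### 4.4 The Revenue Guarantee of the SPA-RR

*Proof of Theorem 2(i).* Let $\varepsilon:=1/(8\ln L)$ and $\tau:=(1-\varepsilon)R$. Take $g$ and $\nu=d\hat g$ from Lemma 2(b). Since $g(0)<0$, the measure $\nu$ vanishes near zero. Since $\tau>0$, the function $g$ is not constant.

**Step 1: Show that one rank dominates outside $6r$ cells.**

By (1), with $z:=q/(1-q)$ and $c_k:=k\binom nkw_k$,
$$g'(q)=(1-q)^{n-1}\sum_{k\in K}c_kz^{k-1}.$$
The function $t\mapsto\max_{k:c_k\ne0}\{\ln|c_k|+(k-1)t\}$ is convex and piecewise linear, with at most $r-1$ kinks.

Suppose that $\ln z$ is at distance at least $\ln5$ from every kink, and let $k$ attain the maximum at $\ln z$. Then $k$ also attains it at $\ln z\pm\ln5$. Hence $|c_lz^{l-1}|\le5^{-|l-k|}|c_kz^{k-1}|$ for all $l\in K$, and the other terms sum to at most half of the $k$th in absolute value. If also $q\le1/n$, then $(1-q)^{n-k}\in[1/e,1]$, and so
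$$\frac1{2e}\le\frac{g'(q)}{c_kq^{k-1}}\le\frac32.\tag{7}$$
These two bounds differ by a factor less than $9$.

*Mark* the cell $I_0$, and every cell containing a point at which $\ln z$ is within $\ln5$ of a kink. Near one kink, $z$ varies by a factor of at most $25$, and hence so does $q$. Each kink therefore marks at most six consecutive cells.

There are thus at most $6r$ marked cells. The unmarked cells form at most $r$ *runs* of consecutive cells, and on each run (7) holds with a single rank $k$.

**Step 2: Describe the certificate on each run.**

Let a run cover the interval $(a_*,b]$, and let $I_{j_0}$ be its cell with the largest quantiles. If $c_k<0$, then $g$ decreases on the run, and $\nu$ vanishes there. If $c_k>0$, then $g$ increases on the run. So for some $a\in[a_*,b]$, the measure $\nu$ vanishes on $(a_*,a]$ and has density $g'$ on $(a,b]$. There are three cases with $c_k>0$.

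- *$k\ge2$.* If $\omega_{j_0+i}>0$ for some $i\ge1$, then $I_{j_0}\subseteq(a,b]$. Hence (7) gives $\omega_{j_0+i}\le9\cdot2^{-i}\omega_{j_0}$ throughout the run.
- *$k=1$ and $4a>b$.* Only the first two cells of the run carry weight.
- *$k=1$ and $4a\le b$.* By (7), the restriction of $\nu$ to $(a,b]$ satisfies the hypotheses of Lemma 4. Call it the *flat part* of $\nu$.

At most one run has $k=1$, because rank $1$ dominates only to the left of the first kink. Remove the flat part, if there is one, and let $\omega_j$ now denote the cell weights of the remainder. On every run,
$$\sum_i i\,\omega_{j_0+i}\le18\sum_i\omega_{j_0+i},\tag{8}$$
where both sums range over the run.

**Step 3: Construct the reserve distribution.**

Set $\pi_j:=1/(8r)$ on marked cells and $\pi_{j_0+i}:=2^{-i}/(8r)$ on runs. These numbers sum to at most $1$. By (8),
$$\sum_j\omega_j\ln\frac1{\pi_j}\le\ln(8r)+18\ln2.$$
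Apply Lemma 3 to the remainder and Lemma 4 to the flat part, and let $\mu$ be the sum of the resulting price measures. For $s,s'\ge0$, we have $\min\{\tau,s\}+\min\{\tau,s'\}\ge\min\{\tau,s+s'\}$. Since $\nu$ is a certificate for $\tau$, every $F\in\mathcal F$ satisfies
$$\mathrm{Post}(\mu,F)\ge(1-3\varepsilon)\tau\ge(1-4\varepsilon)R.$$
Moreover, $|\mu|\le\ln r+16\ln(1/\varepsilon)+O(1)$. With our choice of $\varepsilon$,
$$\frac{|\mu|}{1-4\varepsilon}\le\ln L+O(\ln\ln L),$$
and all implied constants are absolute. ∎

*Proof of Theorem 2(ii).* Let $\varepsilon:=1/8$ and $\tau:=(1-\varepsilon)R$. By Lemma 2(b), we may take all $c_k\ge0$. Then $g$ is increasing, and $\nu$ has density $\sum_kc_kq^{k-1}(1-q)^{n-k}$ on some interval $(a,1]$ with $a>0$, and vanishes elsewhere.

If $1\in K$, $c_1>0$, and $4a\le1/n$, remove the term $k=1$ on $(a,1/n]$ and apply Lemma 4 to it.

Consider the cell weights of the remainder. If $4a>1/n$, only $I_0$, $I_1$, and $I_2$ carry weight. Otherwise, only terms with $k\ge2$ remain below $1/n$, so $\omega_{1+i}\le e\,2^{-i}\omega_1$. In both cases $\sum_jj\,\omega_j=O(1)$.

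Apply Lemma 3 to the remainder with $\pi_j:=2^{-j-1}$. The combined price measure has mass $O(1)$, and $\mathrm{Post}\ge R/2$ on $\mathcal F$. ∎

*Proof of Theorem 2(iii).* Let $\varepsilon:=1/(8\ln L)$ and $\tau:=(1-\varepsilon)R$, and take $\nu$ from Lemma 2(a). By admissibility, $\nu((0,\varepsilon\tau/n])\le\varepsilon\tau$. Since $v_F\le1$, discarding this part of $\nu$ lowers $\int v_F\,d\nu$ by at most $\varepsilon\tau$.

The rest of $\nu$ occupies at most $2+\log_2(1/(\varepsilon\tau))=O(L)$ cells. Apply Lemma 3 with $\pi$ uniform on these cells. This gives $\mathrm{Post}\ge(1-4\varepsilon)R$ on $\mathcal F$, with $|\mu|\le\ln L+2\ln(1/\varepsilon)+O(1)$. The conclusion follows as in part (i). ∎

## 5 Tightness of the Guarantees

The proof of Theorem 2 counts only the revenue collected through the reserve. One might expect more elaborate dominant-strategy mechanisms to remove the logarithmic loss. The next result shows that they cannot.

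**Theorem 3.** *For all integers $n\ge2$ and $N\ge2$, there is a quantile-convex set $\mathcal F$ such that*
$$\underline R(\mathcal F)<\frac{\overline R(\mathcal F)}{\ln N}\qquad\text{and}\qquad N^{-3N-2}\le\overline R(\mathcal F)\le N^{-3N}.$$
*For every set $K\subseteq\{1,\dots,n\}$ with $|K|\ge2N+1$, this set equals $\mathcal F_K(C)$ for a polytope $C$.*

For $r\ge5$, taking $N=\lfloor(r-1)/2\rfloor$ gives a ratio of at least $\ln r-O(1)$. With Theorem 2(i), the worst ratio over closed convex $C$ is therefore $(1+o(1))\ln r$, uniformly in $n$ and in the choice of ranks. Since $\ln\ln(1/\overline R)=(1+o(1))\ln N$, Theorem 2(iii) is also asymptotically tight, for every $n\geq 2$.

*Proof of Theorem 3.* Put $h_N:=\sum_{i\le N}1/i$ and
$$\sigma:=\frac{N^{-4}}n,\qquad q_j:=\sigma N^{-3(j-1)}\quad(1\le j\le N),\qquad q_{N+1}:=0,\qquad\gamma:=\frac{q_N}N.$$
Let $(\rho_{lj})$ be an $N\times N$ matrix in which every row and every column is a permutation of $N/1,N/2,\dots,N/N$. Define $F_l$ by
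$$v_{F_l}(q):=\frac{\gamma\rho_{lj}}{q_j}\quad\text{for }q\in(q_{j+1},q_j],\qquad v_{F_l}(q):=0\quad\text{for }q>\sigma.$$
These functions are nonincreasing and at most $1$. Let $\mathcal F$ consist of the distributions whose quantile functions are convex combinations of them.

**Step 1: Bound the minmax BIC revenue.**

Every row of $\rho$ has average $h_N$. So each $F\in\mathcal F$ has $q_jv_F(q_j)\ge\gamma h_N$ for some $j$. By (2) and (3),
$$\overline R(\mathcal F)\ge\frac{n\gamma h_N}{1+N^{-4}}\ge n\gamma=N^{-3N-2}.\tag{9}$$
Each $F_l$ has mean at most $\gamma N^2$. Hence $\overline R(\mathcal F)\le n\gamma N^2=N^{-3N}$.

**Step 2: Bound the maxmin DIC revenue.**

Fix a price $x\in(0,1]$, and let $j$ be the smallest index with $x\le\gamma N/q_j$. Then
$$\Pr\nolimits_{F_l}(v\ge x)\le q_j\mathbf 1\{\rho_{lj}\ge xq_j/\gamma\}+q_{j+1}.$$
In each column of $\rho$, the fraction of entries that are at least $y$ is at most $1/y$. Averaging over $l$ therefore gives
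$$x\Pr\nolimits_{\bar F}(v\ge x)\le\gamma+xq_{j+1}\le\gamma(1+N^{-2}).$$
Lemma 1 with $s=\sigma$ yields $\underline R(\mathcal F)\le n\gamma(1+2N^{-2})$. Together with (9), this gives
$$\underline R(\mathcal F)\le\frac{1+3N^{-2}}{h_N}\,\overline R(\mathcal F)<\frac{\overline R(\mathcal F)}{\ln N}.$$
The last inequality holds because $h_N-\ln N>0.57>3N^{-2}\ln N$ for $N\ge2$.

**Step 3: Describe $\mathcal F$ by order statistics.**

Let $C$ be the convex hull of $m(F_1),\dots,m(F_N)$. By (1), $\mathcal F\subseteq\mathcal F_K(C)$. For the reverse inclusion we count zeros. By Descartes' rule of signs in the variable $q/(1-q)$, the derivative of a nonzero combination of $d$ of the functions $B_k$ has at most $d-1$ zeros in $(0,1)$, counted with multiplicity.

Choose a nonzero combination $g$ of $2N+1$ functions $B_k$, $k\in K$, with $g(q_j)=g'(q_j)=0$ for $1\le j\le N$. One exists because these are $2N$ linear conditions. Since also $g(0)=0$, Rolle's theorem gives $N$ further zeros of $g'$.

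These $2N$ zeros are all the zeros of $g'$ in $(0,1)$, and they are simple. After changing its sign if necessary, $g$ is therefore nonnegative on $[0,1]$ and vanishes only at $0,q_1,\dots,q_N$.

Suppose that $m(F)\in C$. Each $\xi_{F_l}$ is supported on the zeros of $g$, so $\int g\,d\xi_F=0$. Hence $\xi_F$ is supported on those zeros too.

The matrix $(B_k(q_j))_{k\in K,\,j\le N}$ has rank $N$. Otherwise, a nonzero combination of $N$ of the functions $B_k$ would vanish at $0,q_1,\dots,q_N$, and its derivative would have $N$ zeros in $(0,1)$. So $m(F)$ determines $\xi_F$, which must be the corresponding convex combination of the $\xi_{F_l}$. Thus $F\in\mathcal F$. ∎

## Appendix A: Omitted Proofs

### A.1 Proof of Lemma 2

*The ex ante relaxation.* Let $\Omega$ be the set of probability measures $\chi$ on $[0,1]$ with $\int q\,d\chi\le1/n$. Define
$$U(F):=\sup_{\chi\in\Omega}\ n\int q\,v_F(q)\,d\chi(q),$$
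where the integrand is zero at $q=0$. Clearly $U\le1$.

We claim that $\mathrm{OPT}(F)\le U(F)$. In a Bayesian mechanism, bidder $i$'s interim allocation rule is a mixture of threshold rules. Her expected payment is at most that of the corresponding mixture of posted prices. A threshold that is met with probability $q$ is at most $v_F(q)$. So her expected payment is at most $\int qv_F\,d\chi_i$ for a probability measure $\chi_i$ whose mean is her probability of winning. These probabilities sum to at most $1$. The average of the $\chi_i$ therefore lies in $\Omega$, which proves the claim.

*Part (a).* The set $\Omega$ is convex and weakly compact. The payoff $n\int qv_F\,d\chi$ is affine in $\chi$ and in $v_F$. It is upper semicontinuous in $\chi$, because $qv_F(q)$ is bounded and upper semicontinuous.

The minimax theorem of Fan (1953) allows the maximum and infimum to be interchanged for a function that is affine in each of two variables ranging over convex sets, provided that it is upper semicontinuous in the maximizing variable and that variable ranges over a compact set. Hence some $\chi\in\Omega$ satisfies
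$$n\int qv_F\,d\chi\ge\inf_{\mathcal F}U\ge\overline R(\mathcal F)\qquad\text{for all }F\in\mathcal F.$$
The measure $d\nu:=nq\,d\chi$ is a certificate for $\tau$.

*Part (b).* The functional $U$ is convex in $\xi_F$. It is also weakly lower semicontinuous. To see this, note that replacing $v_F(q)$ by $\xi_F((q,1])$ does not change the supremum, since $\chi$ can be scaled slightly toward zero. The portmanteau theorem and Fatou's lemma then apply to each $\chi$. Consequently,
$$E:=\{(m(F),y):F\text{ is a distribution on }[0,1],\ U(F)\le y\le1\}$$
is convex and compact.

The set $E$ is disjoint from the closed convex set $C\times\{\tau\}$, so a hyperplane separates them strictly. For any $F\in\mathcal F$, the point $(m(F),1)\in E$ lies directly above the point $(m(F),\tau)\in C\times\{\tau\}$. The hyperplane is therefore the graph of an affine function $\ell(m)=w_0+\sum_kw_km_k$, with
$$\ell(m(F))<U(F)\ \text{ for every distribution }F,\qquad \ell>\tau\ \text{ on }C.\tag{A.1}$$
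If $C$ is upward closed, the second inequality forces $w_k\ge0$ for $k\in K$.

Let $g:=w_0+\sum_kw_kB_k$, so that $\ell(m(F))=\int g\,d\xi_F$. Taking $\xi_F$ to be a point mass in (A.1) gives $w_0=g(0)<0$ and $g<1$ on $[0,1]$. Thus $\nu:=d\hat g$ has mass at most $1$. For $F\in\mathcal F$, Fubini's theorem gives
$$\int v_F\,d\nu=\int\hat g\,d\xi_F\ge\int g\,d\xi_F>\tau.$$

It remains to show that $\int d\nu/q\le n$. Let $s>0$ be the first zero of $g$, so that $\nu$ is supported on $[s,1]$. Let $\xi$ be the probability measure on $[s,1]$ with $\xi([q,1])=s/q$. Let $\phi(q)$ be the smallest maximizer of $g$ on $[0,q]$. Then $\phi$ is nondecreasing, $\phi(q)\le q$, and $g(\phi(q))=\hat g(q)$ for $q\ge s$.

Define $F$ by letting $\xi_F$ be the image of $\xi$ under $\phi$. Then $v_F(q)\le s/q$ for all $q$, so $U(F)\le ns$. By (A.1),
$$s\int\frac{d\nu(q)}q=\int\hat g\,d\xi=\int g\,d\xi_F<ns.$$
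Hence $\nu$ is admissible. ∎

### A.2 Proof of Lemma 4

Admissibility gives $\beta\ln(b/a)\le9n$. Since $b\ge4a$, it follows that $\beta<7n$. Put
$$x_0:=\frac{\varepsilon\tau}{\beta b},\qquad x_1:=\frac{\tau}{A(a)}.$$
Let $\mu$ consist of a unit atom at $x_1$ and the density $2\beta/(nx)$ on $[x_0,x_1]$. The second part is absent if $x_0\ge x_1$.

By (2), $A(q)\ge nq/2$ for $q\le1/n$. Hence $x_1/x_0\le14b/(\varepsilon a)$, and
$$|\mu|\le1+\frac{2\beta}n\left(\ln\frac ba+\ln\frac{14}\varepsilon\right)\le19+14\ln\frac{14}\varepsilon\le14\ln\frac1\varepsilon+56.$$

If $v_F(a)\ge x_1$, the atom contributes at least $\tau$. Otherwise, $v_F<x_1$ on $(a,b]$. Writing $s(x):=\min\{b,\Pr_F(v\ge x)\}$, we then have
$$\int v_F\,d\nu\le\beta\int_a^bv_F(q)\,dq\le\beta\int_0^{x_1}s(x)\,dx\le\varepsilon\tau+\beta\int_{[x_0,x_1]}s(x)\,dx.$$
Since $\Pr_F(v_{(1)}\ge x)\ge A(s(x))\ge ns(x)/2$, the last term is at most $\mathrm{Post}(\mu,F)$. ∎
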